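# Majorization Constraints in Optimal Transport: Almost-Linear Time for Submodular Flows with Concave or Bounded-Arity Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to give a transport plan structure is to constrain its sorted entries. We require every row and every column of an $m\times n$ plan to be majorized by its own profile. For polynomially bounded integer data, we compute an exactly optimal plan deterministically in $(mn)^{1+o(1)}$ time. The standard network for this problem has cubic size.

This is a special case of a theorem on minimum-cost submodular flow. The submodular function is a sum of terms, each either a concave function of a positively weighted count or an arbitrary submodular function of a bounded number of ordered labels. Terms may be arbitrarily large and are accessed by evaluation. For polynomially bounded integer data, we reduce the problem to polylogarithmically many ordinary flow problems of nearly linear size. Randomization is used only to recover the flow when some term has three or more labels.

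The same sums can be minimized exactly and deterministically in almost-linear time. In particular, $q$ terms of bounded arity with $L$ values per label take $(qL)^{1+o(1)}$ time, although even pairwise terms have $qL^2$ table entries.

## 1. Introduction

Structured optimal transport (OT) asks for a cheap transport plan that also has a prescribed shape. Lim, Wynter and Lim (2022) describe the shape through ranks: chosen entries must be the largest in the plan, in a chosen order. Their solver is approximate, and they observe that the rounding step of Altschuler et al. (2017), which restores feasibility in standard OT, has no counterpart for their constraints. They also suggest submodular structure as a next step. Standard OT can now be solved exactly in almost-linear time. This raises the question of how much rank-based or submodular structure can be added without losing either exactness or speed.

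We answer it for constraints that refer to ranks without naming cells. Suppose that a word of mass $10$ is to be aligned with a sentence, and give it the profile $(6,3,1,0,\dots)$. Its strongest match may then receive at most $6$, and its two strongest at most $9$. The optimization decides which words these are. With a profile for each row and column there are $2mn$ bounds, and each stands for many linear inequalities.

A profile of length $d$ can be modeled exactly by a network with about $d^2$ arcs. We never build that network. At any feasible point, the set of remaining feasible moves turns out to agree, up to a factor of two, with the flows of a network having $d$ times a logarithmic factor many arcs. One ordinary flow computation therefore halves the optimality gap. The same phenomenon holds for much more general submodular functions.

Our contributions, for polynomially bounded integer data and unit-cost evaluation of the terms, are the following.

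1. We solve OT with row and column majorization constraints exactly in deterministic $(mn)^{1+o(1)}$ time (Corollary 3.7).
2. We solve minimum-cost submodular flow in almost-linear time for sums of concave terms and chain terms of fixed arity, as defined in Section 2 (Theorem 3.1). For arity at least three, the optimal value is found deterministically and an optimal flow with high probability.
3. We minimize any such sum exactly in deterministic almost-linear time (Theorem 4.1).
4. We apply this to labeling problems with order constraints on the labels, to continuous submodular sums of bounded arity, and to generalized densest subgraphs (Section 5).

The constraints of Lim et al. on *named* cells are not covered by these results. Section 2 explains the difference and defines the problems. Section 3 gives the flow algorithm and Section 4 the minimization algorithm. Section 5 contains the applications, and the Appendix constructs the sparse networks.

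**Related Work.** Submodular flows were introduced by Edmonds and Giles (1977). Ordinary minimum-cost flow takes almost-linear time (Chen et al., 2022; van den Brand et al., 2023), and a recent preprint gives near-linear time (arXiv:2612.21496). We use flow algorithms only as black boxes. The quadratic network for a profile appears in Federgruen and Groenevelt (1986). Alvarez-Melis et al. (2018) place a submodular function in the *cost* of OT, which gives a different problem from ours.

Stobbe and Krause (2010) studied sums of concave functions of weighted counts. For unweighted counts, Kolmogorov (2012) gave an exact algorithm that is quadratic in the input size. Veldt et al. (2021a) obtained sparse networks by approximating each concave function with few linear pieces. This yields approximate minimizers.

For pairwise terms on labels with $L$ values, the exact networks of Ishikawa (2003) and Schlesinger and Flach (2006) have up to $L^2$ arcs per term. Ajanthan et al. (2016) reduced the memory to $O(L)$ per term, with a larger polynomial running time. For arity four, exact networks need not exist at all (Živný et al., 2009). Bach (2019) and Axelrod et al. (2020) treat general submodular functions of ordered variables.

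The closest work is that of Axiotis et al. (2021). They minimize a sum by repeatedly subtracting a base from each term, approximating the remainder by a cut function, and solving a flow problem. Our outer loop is theirs, adapted to arc costs. For terms on $d$ elements, their cut approximations, like those of Devanur et al. (2013), have about $d^2$ arcs and lose a factor of about $d^2$. The method of Dong et al. (2022) also uses a number of evaluations quadratic in $d$. Our new ingredient is a set of cut approximations of nearly linear size and construction time, which lose only a constant or logarithmic factor.

## 2. Majorization Constraints for Optimal Transport

**Notation.** Let $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, $t_-=(-t)_+$ and $x(S)=\sum_{i\in S}x_i$. For an integer $t\ge1$, let $\lfloor t\rfloor_2$ be the largest power of two not exceeding $t$, and put $\lfloor0\rfloor_2=0$. A function $F$ on a box of integer points is *submodular* if
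$$F(\lambda\wedge\mu)+F(\lambda\vee\mu)\le F(\lambda)+F(\mu),$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. For a flow $f$, let $\partial f(v)$ be the outflow minus the inflow at $v$. Evaluating a term counts as one operation, as does arithmetic on integers of logarithmic length.

**OT with Majorization Constraints.** Let $a\in\mathbb Z_+^m$ and $b\in\mathbb Z_+^n$ have equal sums, and let $D\in\mathbb Z^{m\times n}$. Standard OT minimizes $\operatorname{tr}(D^T\Pi)$ over
$$U(a,b)=\{\Pi\in\mathbb R_+^{m\times n}:\Pi\mathbf 1=a,\ \Pi^T\mathbf 1=b\}.$$
A *profile* is a nonincreasing sequence of nonnegative integers. Given a profile $p_i$ for each row and $p'_j$ for each column, we add the constraints
$$\sum_{j\in S}\Pi_{ij}\le\sum_{s=1}^{|S|}p_{is}\quad(S\subseteq[n]),\qquad
\sum_{i\in S}\Pi_{ij}\le\sum_{s=1}^{|S|}p'_{js}\quad(S\subseteq[m]).\tag{1}$$
They bound the sum of the $s$ largest entries of each row and column, for every $s$.

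**General Formulation.** Let $(V,A)$ be a digraph. A *term* is a function $F:2^E\to\mathbb Z\cup\{+\infty\}$, with $\emptyset\ne E\subseteq V$ and $F(\emptyset)=0$, of one of two kinds.

- A *concave term* is $F(S)=g(w(S))$. Here $w$ consists of positive integers and $g:\{0,\dots,w(E)\}\to\mathbb Z$ is concave. We are given $w$ and can evaluate $g$.
- A *chain term of arity $r$* partitions $E$ into $r$ ordered lists, of arbitrary lengths $L_1,\dots,L_r$. We identify the label vector $\lambda\in\prod_k\{0,\dots,L_k\}$ with the set containing the first $\lambda_k$ elements of list $k$ for each $k$. The function $F$ is finite exactly on these sets and is submodular in $\lambda$. We are given the lists and can evaluate $F$.

The base polyhedron of a term is
$$B(F)=\{x\in\mathbb R^E: x(S)\le F(S)\text{ for all }S\subseteq E,\ x(E)=F(E)\}.$$
Given terms $F_1,\dots,F_q$ on possibly overlapping sets $E_1,\dots,E_q$, integer capacities $u\ge0$ and integer costs $c$, the problem is
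$$\min\ c^Tf\quad\text{s.t.}\quad 0\le f\le u,\qquad \partial f+\sum_t x_t=0,\qquad x_t\in B(F_t)\ \ (t\in[q]),\tag{2}$$
where $x_t$ is zero outside $E_t$. Its *size* is
$$N=|V|+|A|+\sum_t|E_t|.$$
Let $W\ge2$ bound the absolute values of the capacities, costs, weights, values of each $g$, and finite values of the chain terms.

We use two classical facts (Edmonds and Giles, 1977; Fujishige, 2005).

- **Greedy bases.** Order $E$ compatibly with its lists, if it has any. The successive increments of $F$ along this order form an integral point of $B(F)$.
- **Integrality.** The set $\sum_tB(F_t)$ is the base polyhedron of $S\mapsto\sum_tF_t(S\cap E_t)$. The feasible flows $f$ of (2) therefore form a submodular flow polytope, and its vertices are integral.

**Proposition 2.1.** *OT with the constraints (1) reduces in linear time to an instance of (2) with concave terms only and $N=5mn$.*

*Proof.* If some profile sums to less than its marginal, the problem is infeasible. Otherwise create, for each cell, an arc $v_{ij}\to v'_{ij}$ of cost $D_{ij}$ and capacity $a_i$. Its flow is $\Pi_{ij}$.

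On $\{v'_{ij}:i\in[m]\}$ place the term with unit weights and concave function $s\mapsto\min(b_j,p'_{j1}+\dots+p'_{js})$. A nonnegative column lies in its base polyhedron exactly when it sums to $b_j$ and satisfies (1).

Define $g_i$ in the same way for row $i$. On $\{v_{ij}:j\in[n]\}$ place the term with concave function $s\mapsto g_i(n-s)-g_i(n)$. Taking complements shows that its bases are the negatives of the bases for $g_i$. The equation in (2) now imposes exactly the row and column conditions. ∎

Constraints on named cells behave differently. Requiring $\Pi_{11}$ to be the largest entry of a $2\times2$ doubly stochastic matrix creates a vertex with all entries $1/2$. Such constraints thus fall outside the integral class (2).

## 3. Solving Submodular Flows with Sparse Gadgets

Throughout, $r$ is a fixed bound on the arity of the chain terms, and implicit constants may depend on it.

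**Theorem 3.1.** *Problem (2) can be solved by calls to a minimum-cost circulation algorithm, on networks with $O(N\log NW)$ arcs and integer data bounded by $(NW)^{O(1)}$, and $N\log^{O(1)}(NW)$ further operations, in the following sense.*

*(a) If $r\le2$, a deterministic algorithm makes $O(\log NW)$ calls and returns an integral optimal solution or reports infeasibility.*

*(b) For every fixed $r$, a deterministic algorithm makes $O(\log^2NW)$ calls, decides feasibility and returns the exact optimal value. For feasible instances, a randomized algorithm with the same bounds returns an integral optimal flow $f$ with probability at least $1-1/N$.*

*If $W\le N^{O(1)}$, the total time is $N^{1+o(1)}$.*

The last sentence uses the theorem of van den Brand et al. (2023): an integral minimum-cost flow in a network with $M$ arcs and integer data bounded by $M^{O(1)}$ can be computed deterministically in $M^{1+o(1)}$ time.

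For $x\in B(F)$, define the *residual* $R(S)=F(S)-x(S)$. It is nonnegative and vanishes on $\emptyset$ and $E$. Let $H$ be a capacitated digraph on $E$ and some private vertices, with infinite capacities allowed. For $S\subseteq E$, let $\kappa(S)$ be the minimum capacity leaving $S\cup T$ over all sets $T$ of private vertices.

**Definition 3.2.** $H$ is a *$\gamma$-gadget* for $(F,x)$ if $R(S)/\gamma\le\kappa(S)\le R(S)$ for all $S\subseteq E$. It is *integral* if its finite capacities are integers.

Consider feasible flows $\varphi$ in $H$ that are conserved at the private vertices. By Gale's (1957) theorem, their boundaries $\partial\varphi$ are exactly the vectors $y\in\mathbb R^E$ with $y(E)=0$ and $y(S)\le\kappa(S)$ for all $S$. Hence
$$\gamma^{-1}\bigl(B(F)-x\bigr)\ \subseteq\ \{\partial\varphi\}\ \subseteq\ B(F)-x.\tag{3}$$

> **Algorithm 1.** One round for problem (2).
>
> **Input:** an integral feasible solution $(f,x_1,\dots,x_q)$.
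>
> 1. Build a gadget $H_t$ for each $(F_t,x_t)$.
> 2. Replace each gadget capacity $z$ by $\lfloor\min(z,\Theta)\rfloor$, where $\Theta=\sum_eu_e$.
> 3. Add the gadgets, at zero cost, to the residual network of $f$.
> 4. Compute an integral minimum-cost circulation. Let $\varphi_t$ be its part in $H_t$.
> 5. Augment $f$ by the part on the residual arcs, and set $x_t\gets x_t+\partial\varphi_t$.

The next three propositions implement Line 1. In each, $F$ is a term on $d$ elements and $x\in B(F)$ is integral. The integer $\bar W\ge\max(2,d)$ bounds $\|x\|_1$ and the data of the term.

**Proposition 3.3 (Concave terms).** *A concave term has an integral $2$-gadget with $O(d\log\bar W)$ arcs, computable in $O(d\log^3\bar W)$ operations.*

**Proposition 3.4 (Arity at most two).** *A chain term of arity at most two has an integral $2$-gadget with $O(d\log\bar W)$ arcs, computable in $O(d\log^2\bar W)$ operations.*

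**Proposition 3.5 (Higher arity).** *A chain term of fixed arity $r\ge3$ has an $O(\log\bar W)$-gadget with $O(d\log\bar W)$ arcs, computable in $O(d\log^r\bar W)$ operations.*

The proofs are in the Appendix. The first two express $R$ through sums of nonnegative monotone functions of a single label. Since nothing cancels, each function can be rounded down to powers of two at a total loss of a factor of two, and each remaining jump needs only one arc. The third projects $R$ onto pairs of labels and places arcs between consecutive level curves of each projection.

**Convergence Analysis.** Let $\Gamma$ denote $c^Tf$ minus the optimal value of (2).

**Proposition 3.6 (One round).** *Suppose that Algorithm 1 uses $\gamma$-gadgets with at most $M$ arcs in total. Its output is integral and feasible, and its gap satisfies*
$$\Gamma_{\rm new}\le(1-1/\gamma)\,\Gamma+M\|c\|_1.$$
*If all gadgets are integral, the last summand can be omitted.*

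*Proof.* Line 2 only lowers capacities, so the new $x_t$ lies in $B(F_t)$ by (3). Flow conservation preserves the equation in (2).

Let $(f^*,x^*)$ be optimal. By (3), $H_t$ carries a flow with boundary $(x_t^*-x_t)/\gamma$. Together with $(f^*-f)/\gamma$, these flows form a circulation of cost $-\Gamma/\gamma$ that respects the capacities before Line 2.

Decompose this circulation into simple cycles and discard those that use no residual arc of $f$. The cost is unchanged, and the remaining cycles have total weight at most $\|f^*-f\|_1\le\Theta$. Truncation at $\Theta$ is therefore harmless, which settles the integral case.

In general, go through the gadget arcs. For each, lower the weights of the cycles through it by at most one in total, so that it meets its rounded capacity. Each unit removed raises the cost by at most $\|c\|_1$. ∎

*Proof of Theorem 3.1.* If $\sum_tF_t(E_t)\ne0$, the problem is infeasible. Otherwise choose greedy bases $x_t$ and add a root vertex. Join each $v$ to the root by a saturated artificial arc of capacity $|\sum_tx_t(v)|$, oriented so that the equation in (2) holds at $v$. It then holds at the root too.

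Give the artificial arcs cost $2C_0+1$, where $C_0=\sum_{e\in A}|c_e|u_e$. An integral flow that uses one of them costs more than $C_0$. By integrality, the original problem is feasible exactly when the new optimum is at most $C_0$. In that case every integral optimum avoids the artificial arcs. It thus suffices to solve the new problem, for which we have an integral feasible solution and data bounded by $(NW)^{O(1)}$.

*Size of the numbers.* We will multiply all terms, capacities and the starting solution by an integer $\Lambda\ge1$. Put $\bar W=(NW\Lambda)^C$ for a large constant $C$. While $\bar W$ bounds every $\|x_t\|_1$, the gadgets have $\gamma=O(\log\bar W)$ and at most $M=O(N\log\bar W)$ arcs in total. A round changes $\sum_t\|x_t\|_1$ by at most $2M\Theta$, and $\Theta\le(NW\Lambda)^{O(1)}$ with an exponent independent of $C$. For large $C$, the bound $\bar W$ therefore persists for all $O(\log^2\bar W)$ rounds used below.

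*Part (a).* Take $\Lambda=1$. The gadgets are integral and $\gamma=2$, so each round halves the gap. The gap is an integer and initially at most $(NW)^{O(1)}$. It is zero after $O(\log NW)$ rounds.

*Part (b).* Let $\varepsilon\ge(NW)^{-O(1)}$. Since $\gamma M=O(N\log^2(NW\Lambda))$, we can choose $\Lambda=(NW)^{O(1)}$ with $\Lambda\ge2\gamma M\|c\|_1/\varepsilon$. By Proposition 3.6, the gap is at most $2\gamma M\|c\|_1$ after $O(\gamma\log\bar W)$ rounds. Dividing by $\Lambda$ gives a feasible solution with gap at most $\varepsilon$. Taking $\varepsilon=1/3$ determines the integer optimal value, and hence feasibility.

To recover a flow we perturb and round, as Daitch and Spielman (2008) do for ordinary flows. Let $\bar m$ be the number of arcs, including artificial ones, and let $\bar u\ge1$ be an integer bound on their unscaled capacities. Put $Z=N\bar m\bar u$. Replace $c_e$ by $(Z\bar m\bar u+1)c_e+\xi_e$, with the $\xi_e$ independent and uniform in $[Z]$. An integral optimum for the new costs is optimal for the old ones.

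Fix all perturbations except $\xi_e$. The optimal value is a concave piecewise linear function of $\xi_e$ with slopes in $\{0,\dots,\bar u\}$. Two optimal flows can differ on $e$ only at one of its at most $\bar u$ breakpoints. So the optimal flow $f^*$ is unique with probability at least $1-\bar m\bar u/Z=1-1/N$.

Run the preceding algorithm on the new costs with $\varepsilon=1/(3\bar u)$. Its output $f$ is a convex combination of integral feasible flows. Those other than $f^*$ cost at least one more than $f^*$, so their total weight is at most $\varepsilon$. Hence $\|f-f^*\|_\infty\le1/3$, and rounding gives $f^*$. ∎

Combining part (a) with Proposition 2.1 gives the result for transport.

**Corollary 3.7.** *If the marginals, costs and profiles are integers bounded by $(mn)^{O(1)}$, then a deterministic algorithm finds an integral optimal plan subject to (1), or reports infeasibility, in $(mn)^{1+o(1)}$ time.*

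## 4. Minimization via Maximum Flow

The same gadgets minimize the sum $F(S)=\sum_tF_t(S\cap E_t)$ over $S\subseteq V$. Here $N=|V|+\sum_t|E_t|$. No randomization is needed at any fixed arity.

**Theorem 4.1.** *A sum of concave terms and chain terms of fixed arity can be minimized exactly and deterministically with $O(\log^2NW)$ maximum flow computations and $N\log^{O(1)}(NW)$ further operations. The networks have $O(N\log NW)$ arcs and integer capacities bounded by $(NW)^{O(1)}$. If $W\le N^{O(1)}$, the total time is $N^{1+o(1)}$.*

*Proof.* Maintain integral $x_t\in B(\Lambda F_t)$, starting from greedy bases. Let $R_t$ be the residuals and $x=\sum_tx_t$. Define
$$G(S)=\Lambda F(S)+\sum_v x(v)_-=\sum_{v\in S}x(v)_++\sum_{v\notin S}x(v)_-+\sum_tR_t(S\cap E_t)\ \ge0,$$
and let $\Gamma=\min_SG(S)$.

In each round, build the gadgets and replace each capacity $z$ by $\lfloor\min(z,\Theta)\rfloor$, now with $\Theta=\|x\|_1+1$. Add an arc of capacity $x(v)_-$ from a source to each $v$, and an arc of capacity $x(v)_+$ from each $v$ to a sink. Compute an integral maximum flow, of value $\phi$, and a minimum cut. Let $S$ be the part of $V$ on the source side.

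Since $\phi<\Theta$, no truncated arc leaves the source side. Rounding lowers the capacity of the cut by at most $M$, the bound on the number of gadget arcs. Therefore
$$\phi\ge G(S)/\gamma-M\ge\Gamma/\gamma-M.\tag{4}$$

Update $x_t\gets x_t+\partial\varphi_t$, which is again a base by (3). Each $x(v)$ moves toward zero without crossing it, and $\sum_vx(v)_-$ falls by $\phi$. Thus $\Gamma$ falls by $\phi$ and $\Theta$ does not increase. In particular $\phi\le\Gamma$, and the numbers stay bounded as in the proof of Theorem 3.1.

By (4), $\Gamma\le2\gamma M$ after $O(\gamma\log\bar W)$ rounds. In the following round,
$$\Lambda\bigl(F(S)-\min F\bigr)\le G(S)\le\gamma(\phi+M)\le3\gamma^2M.$$
We can choose $\Lambda=(NW)^{O(1)}$ larger than $3\gamma^2M=O(N\log^3(NW\Lambda))$. As $F$ is integer valued, $S$ is then a minimizer. ∎

## 5. Applications

**Ordered Labels.** Consider an energy $\sum_{t=1}^q\theta_t$ in labels from $\{0,\dots,L\}$, with every label occurring in some term. No convexity is assumed. In particular, every function of a single label is submodular.

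**Corollary 5.1.** *Suppose that each $\theta_t$ is submodular, depends on at most $r$ labels for fixed $r$, and has integer values bounded by $(qL)^{O(1)}$. Then an exact minimizer can be found deterministically in $(qL)^{1+o(1)}$ time, with $qL\log^{O(1)}(qL)$ evaluations. The same holds subject to $O(q)$ order constraints $\lambda_k\le\lambda_l$.*

*Proof.* Represent each label by a list of $L$ vertices and subtract $\theta_t(0)$ from each term. Then $N=O(qL)$, and Theorem 4.1 applies. An order constraint is enforced by a polynomially large multiple of the submodular term $(\lambda_k-\lambda_l)_+$. ∎

The number of evaluations is optimal up to logarithmic factors. For unary terms on distinct labels, every value must be read in the worst case.

**Continuous Variables.** Discretization gives an almost-linear dependence on the inverse accuracy.

**Corollary 5.2.** *Let $\theta_1,\dots,\theta_q$ be submodular functions, each of at most $r$ variables in $[0,1]$ for fixed $r$, and each $1$-Lipschitz in the maximum norm. Given exact evaluations and $0<\varepsilon<1$, their average can be minimized to additive error $\varepsilon$ in $(q/\varepsilon)^{1+o(1)}$ time.*

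*Proof.* Let $L=\lceil2/\varepsilon\rceil$ and $Z=2r^2L^3$. Replace $\theta_t$ by
$$\bigl\lfloor Z\bigl(\theta_t(\lambda/L)-\theta_t(0)\bigr)\bigr\rfloor-2\sum_{k<l}\lambda_k\lambda_l,$$
where the sum runs over the labels of that term. Rounding changes each unit mixed second difference by less than $2$, so the new term is submodular. After division by $Z$, it differs from $\theta_t(\lambda/L)-\theta_t(0)$ by at most $1/(2L)$. Restriction to the grid costs at most $1/L$. Corollary 5.1 therefore gives error at most $2/L$. ∎

**Generalized Densest Subgraphs.** Veldt et al. (2021b) maximize $|S|^{-1}\sum_{v\in S}\deg_S(v)^p$, where $\deg_S$ is the degree in the subgraph induced by $S$. Their exact method uses general submodular minimization.

**Corollary 5.3.** *For each fixed integer $p\ge1$, this problem can be solved exactly in deterministic $(m+n)^{1+o(1)}$ time on a simple graph with $n$ vertices and $m\ge1$ edges.*

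*Proof.* Let $w_v$ give weight $n$ to $v$ and weight one to each neighbor. Then
$$\sum_{v\in S}\deg_S(v)^p=\sum_v\bigl(w_v(S)-n\bigr)_+^p.$$
For an integer $k$, the function $k|S|-n^2\sum_v(w_v(S)-n)_+^p$ is a sum of concave terms of size $O(m+n)$. It is negative exactly on the sets of density greater than $k/n^2$. By binary search, find the largest $k$ for which its minimum is negative. Distinct densities differ by at least $1/n^2$, so the corresponding minimizer is optimal. ∎

Table 1 compares our bounds with the size of the standard exact networks. Even a linear-time flow algorithm must pay that size when the network is built explicitly.

*Table 1. Worst-case bounds for polynomially bounded integer data.*

| Problem | Arcs in the standard network | Time here |
|---|---|---|
| $n\times n$ OT subject to (1) | $n^3$ | $n^{2+o(1)}$ |
| Concave functions of counts, on sets of sizes $d_t$ | $\sum_td_t^2$ | $(\sum_td_t)^{1+o(1)}$ |
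| $q$ pairwise submodular terms, $L$ values | $qL^2$ | $(qL)^{1+o(1)}$ |
| $q$ submodular terms of fixed arity $r\ge4$ | none exists in general | $(qL)^{1+o(1)}$ |

## 6. Conclusions

For polynomially bounded integer data, majorizing every row and column of a transport plan costs only a subpolynomial factor over reading the cost matrix, and the plan obtained is exactly feasible and optimal. The reason is that the residuals of these constraints have sparse cut approximations. The same property gives almost-linear algorithms for sums of concave terms and of bounded-arity terms on ordered labels.

Two questions remain open here. One is whether the factor $\log^r\bar W$ in Proposition 3.5 can be made polynomial in $r$ and $\log\bar W$. The other is whether the flow in Theorem 3.1(b) can be recovered deterministically.

## Appendix

We first record three lemmas and then prove Propositions 3.3–3.5.

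## A. Proofs

### A.1. Combs, Searching and Normalization

The first lemma uses Ishikawa's encoding of a label by a list of vertices.

**Lemma A.1 (Comb).** *Let $z_1,\dots,z_L$ be a list and $I$ a disjoint set of vertices. Let $h$, $A_i$ and $A'_i$, for $i\in I$, be nonnegative functions on $\{0,\dots,L\}$. Suppose that $h(0)=h(L)=0$, that $A_i$ is nonincreasing with $A_i(L)=0$, and that $A'_i$ is nondecreasing with $A'_i(0)=0$.*

*There is a network in which, for $S\subseteq I$, the capacity leaving $S\cup\{z_1,\dots,z_j\}$ is*
$$h(j)+\sum_{i\in S}A_i(j)+\sum_{i\in I\setminus S}A'_i(j).$$
*Any set that does not meet the list in an initial segment has infinite outgoing capacity. The number of arcs is at most $2L$ plus the total number of jumps of the $A_i$ and $A'_i$.*

*Proof.* For $1\le j<L$, add $z_{j+1}\to z_j$ with infinite capacity and $z_j\to z_{j+1}$ with capacity $h(j)$. For $\ell\in[L]$, add $i\to z_\ell$ with capacity $A_i(\ell-1)-A_i(\ell)$, and $z_\ell\to i$ with capacity $A'_i(\ell)-A'_i(\ell-1)$. Omit arcs of capacity zero. If $i\in S$, its cut arcs are $i\to z_\ell$ for $\ell>j$. If $i\notin S$, they are $z_\ell\to i$ for $\ell\le j$. Both sums telescope. ∎

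The second lemma is the usual divide-and-conquer search for monotone minimizers (Topkis, 1978; Aggarwal and Park, 1988).

**Lemma A.2 (Search along a chain).** *Let $G(y,z)$ be submodular. Let $z$ range over a box of fixed dimension $p$ whose side lengths sum to $L$. Given $y^1\le\dots\le y^k$, minimizers of all the functions $G(y^i,\cdot)$ can be found in $O((k+L)\log^p(k+L+2))$ operations.*

*Proof.* We use induction on $p$. The case $p=0$ takes $k$ evaluations. For a single $y$, let one coordinate of $z$ run through its range. This is an instance with $p-1$ free coordinates, so it costs $O((L+1)\log^{p-1}(L+2))$.

For the whole chain, find a minimizer $z$ at the middle point $y$. If $y'\le y$ and $z'$ minimizes $G(y',\cdot)$, then
$$G(y',z'\wedge z)+G(y,z'\vee z)\le G(y',z')+G(y,z).$$
Thus $z'\wedge z$ also minimizes $G(y',\cdot)$. Earlier points may therefore be searched in the box below $z$, and by symmetry later points in the box above $z$. The side lengths of these two boxes together sum to $L$. Each of the $O(\log(k+1))$ levels of the recursion costs $O((k+L)\log^{p-1}(k+L+2))$. ∎

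The third lemma removes cancellation from a function of two labels. Let $P\ge0$ be submodular on $\{0,\dots,L\}\times\{0,\dots,L'\}$, with $P(0,0)=P(L,L')=0$. Put
$$\alpha(i)=\min_jP(i,j),\qquad\beta(j)=\min_i\bigl(P(i,j)-\alpha(i)\bigr),\qquad Q(i,j)=P(i,j)-\alpha(i)-\beta(j).$$
These functions are nonnegative, and $\alpha$ and $\beta$ vanish at both ends of their ranges. For $s\in[L]$, let $\delta_s(j)=Q(s,j)-Q(s-1,j)$. Define
$$Q^+(i,j)=\sum_{s\le i}\delta_s(j)_+,\qquad Q^-(i,j)=\sum_{s>i}\delta_s(j)_-.$$

**Lemma A.3 (Normalization).** *Each $\delta_s$ is nonincreasing, $\delta_s(0)\ge0\ge\delta_s(L')$, and*
$$P(i,j)=\alpha(i)+\beta(j)+Q^+(i,j)+Q^-(i,j).\tag{5}$$
*Moreover, if $Q(i_0,j)=0$, then $(Q^+,Q^-)=(Q,0)$ at $(i,j)$ for $i\ge i_0$, and $(Q^+,Q^-)=(0,Q)$ for $i\le i_0$.*

*Proof.* The function $Q$ is submodular, so $\delta_s$ is nonincreasing. Every column of $Q$ contains a zero by the definition of $\beta$. Every row contains one because $P(i,j)=\alpha(i)$ forces $\beta(j)=0$. Since $Q\ge0$, its zeros are closed under $\wedge$ and $\vee$.

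Let $Q(i_0,j)=0$ and $s>i_0$. Choose a zero $(s-1,j')$. Joining it with $(i_0,j)$, we may assume $j'\ge j$. Then
$$\delta_s(j)\ge\delta_s(j')=Q(s,j')\ge0.$$
For $s\le i_0$, choose a zero $(s,j')$. Taking its meet with $(i_0,j)$, we may assume $j'\le j$. Then
$$\delta_s(j)\le\delta_s(j')=-Q(s-1,j')\le0.$$
Telescoping from $i_0$ gives the last assertion and (5). The signs of $\delta_s(0)$ and $\delta_s(L')$ follow by using the zeros $(0,0)$ and $(L,L')$. ∎

### A.2. Concave Terms

*Proof of Proposition 3.3.* All slopes of $g$ are integers in $J=\{-2\bar W,\dots,2\bar W\}$. Put $g^*(\lambda)=\max_s(g(s)+\lambda s)$. By concavity,
$$g(s)=\min_{\lambda\in J}\bigl(g^*(\lambda)-\lambda s\bigr).$$
Define
$$\delta_i(\lambda)=-\lambda w_i-x_i,\qquad h(\lambda)=g^*(\lambda)-\sum_{i\in E}\delta_i(\lambda)_-.$$
Then
$$R(S)=\min_{\lambda\in J}\Bigl[h(\lambda)+\sum_{i\in S}\delta_i(\lambda)_++\sum_{i\notin S}\delta_i(\lambda)_-\Bigr].\tag{6}$$
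Taking $S=\{i:\delta_i(\lambda)<0\}$ gives $h(\lambda)\ge R(S)\ge0$. So every summand in (6) is nonnegative.

At $\lambda=-2\bar W$, all $\delta_i$ are positive and $g^*=0$, so $h=0$. At $\lambda=2\bar W$, all $\delta_i$ are negative and $g^*=g(w(E))+2\bar Ww(E)$. Since $x(E)=g(w(E))$, again $h=0$.

In (6), replace $(\delta_i)_+$ and $(\delta_i)_-$ by their roundings $\lfloor\cdot\rfloor_2$. The resulting minimum $\kappa(S)$ lies between $R(S)/2$ and $R(S)$.

Each rounded function is monotone and has $O(\log\bar W)$ jumps. Their jumps split $J$ into consecutive intervals $J_0,\dots,J_L$, with $L=O(d\log\bar W)$, on which all rounded functions are constant. Apply Lemma A.1 with $I=E$, private vertices $z_1,\dots,z_L$, the rounded functions as $A_i$ and $A'_i$, and the value $\min_{J_j}h$ at label $j$. The endpoint conditions were checked above. Minimizing over the private vertices gives exactly $\kappa(S)$, and all finite capacities are integers.

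The jumps are found by integer division and sorting. On each interval the signs of the $\delta_i$ are fixed. Hence $\sum_i(\delta_i)_-$ is affine there, with coefficients maintained by a sweep, and $h$ is convex there. Binary search finds its minimum using $O(\log\bar W)$ values of $g^*$. Each of these takes $O(\log\bar W)$ evaluations of $g$, again by binary search. ∎

### A.3. Chain Terms of Arity at Most Two

After computing the prefix sums of $x$ along the lists, one evaluation of $R$ takes $O(1)$ operations.

*Proof of Proposition 3.4.* For arity one, use Lemma A.1 with $h=R$ and $I=\emptyset$.

For arity two, apply Lemma A.3 to $P=R$, computing $\alpha$ and $\beta$ by Lemma A.2. On the first list place the comb with $h=\alpha$ and $I=\emptyset$. On the second place the comb with $h=\beta$, with $I$ equal to the first list, and with
$$A_s=\lfloor(\delta_s)_+\rfloor_2,\qquad A'_s=\lfloor(\delta_s)_-\rfloor_2.$$
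By (5), the cut of every label vector lies between $R/2$ and $R$. On all other sets, both the cut and $R$ are infinite.

Each $A_s$ and $A'_s$ has $O(\log\bar W)$ jumps. Since $\delta_s$ is monotone, each jump is located by a binary search. This gives the stated size and time. ∎

### A.4. Chain Terms of Higher Arity

*Proof of Proposition 3.5.* We reduce to pairs of labels. The pair functions can be evaluated cheaply only along chains, so they need a different construction from that of Proposition 3.4.

**Reduction to pairs.** For $k\ne l$, define
$$P_{kl}(i,j)=\min\{R(\mu):\mu_k=i,\ \mu_l=j\}.$$
This function is nonnegative and vanishes at its lowest and highest corners. It is submodular, as one sees by taking the meet and join of two minimizers. We claim that
$$\max_{k<l}P_{kl}(\lambda_k,\lambda_l)\le R(\lambda)\le2\sum_{k<l}P_{kl}(\lambda_k,\lambda_l).\tag{7}$$
The first inequality is immediate. The second is the lattice argument behind the cut approximations of Devanur et al. (2013), applied to lists in place of elements.

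Let $\mu^{kl}$ attain $P_{kl}(\lambda_k,\lambda_l)$. The vector $\bigwedge_{l\ne k}\mu^{kl}$ is at most $\lambda$ and agrees with it in coordinate $k$. Hence
$$\lambda=\bigvee_k\bigwedge_{l\ne k}\mu^{kl}.$$
A nonnegative submodular function is subadditive under both $\wedge$ and $\vee$, which proves (7).

**One threshold.** Fix a pair of lists, of lengths $L$ and $L'$, and apply Lemma A.3 to $P=P_{kl}$. The function $Q^+$ is submodular, nondecreasing in $i$ and nonincreasing in $j$. It vanishes when $i=0$ or $j=L'$. For $\tau>0$, let
$$J_\tau(i)=\min\{j:Q^+(i,j)<\tau\}.$$
Then $J_\tau$ is nondecreasing, $J_{2\tau}\le J_\tau$, and $Q^+(i,j)\ge\tau$ exactly when $j<J_\tau(i)$.

Starting with $\ell_0=0$, define for as long as possible
$$s_\nu=\min\{i:J_{2\tau}(i)>\ell_{\nu-1}\},\qquad\ell_\nu=J_\tau(s_\nu).$$
Since $\ell_{\nu-1}<J_{2\tau}(s_\nu)\le\ell_\nu$, both sequences are strictly increasing. Also $s_\nu\in[L]$ and $\ell_\nu\in[L']$ for $\nu\ge1$.

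For each $\nu\ge1$, add an arc of capacity $\tau$ from element $s_\nu$ of the first list to element $\ell_\nu$ of the second. There are at most $L$ such arcs. The labels $(i,j)$ cut arc $\nu$ exactly when $s_\nu\le i$ and $j<\ell_\nu$. Let $n_\tau(i,j)$ count the cut arcs. We claim that
$$Q^+(i,j)\ge2\tau\ \Longrightarrow\ n_\tau(i,j)\ge1,\qquad\text{and}\qquad\tau\,n_\tau(i,j)\le Q^+(i,j).\tag{8}$$

For the first claim, suppose that $j<J_{2\tau}(i)$. Then $s_1$ exists and $s_1\le i$. Let $\nu$ be the last index with $s_\nu\le i$. By construction $J_{2\tau}(i)\le\ell_\nu$, so arc $\nu$ is cut.

For the second claim, the cut arcs have consecutive indices, say $\nu_0,\dots,\nu_1$. Since $j<\ell_{\nu_0}$, we have $Q^+(s_{\nu_0},j)\ge\tau$. For $\nu_0<\nu\le\nu_1$ we have $j<\ell_{\nu-1}$, and submodularity gives
$$Q^+(s_\nu,j)-Q^+(s_{\nu-1},j)\ \ge\ Q^+(s_\nu,\ell_{\nu-1})-Q^+(s_{\nu-1},\ell_{\nu-1})\ >\ 2\tau-\tau.$$
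Summing and using $i\ge s_{\nu_1}$ proves (8).

**All thresholds.** Use the thresholds $\tau=\frac12,1,2,4,\dots$ up to $\bar W$, and let $K=O(\log\bar W)$ be their number. The values of $Q^+$ are integers in $[0,2\bar W]$, so (8) gives
$$Q^+/4\le\sum_\tau\tau\,n_\tau\le KQ^+.$$
After exchanging the two lists, $Q^-$ has the same monotonicity, submodularity and boundary values as $Q^+$. We treat it in the same way. We represent $\alpha$ and $\beta$ exactly by combs with $I=\emptyset$. By (5), the resulting network has cuts between $P_{kl}/4$ and $KP_{kl}$ on label vectors.

Take the union over all pairs $k<l$ and divide the capacities by $r^2K$. By (7), the cut of each label vector lies between $R/(8r^2K)$ and $R$. The combs make all other cuts infinite. This is an $8r^2K$-gadget with $O(dK)$ arcs.

**Computation.** For a pair $(k,l)$, obtain $\alpha$ by applying Lemma A.2 to $R$, with $\lambda_k$ prescribed and $r-1$ free coordinates. Obtain $\beta$ by applying it to the submodular function $R(\lambda)-\alpha(\lambda_k)$, with $\lambda_l$ prescribed. The minimizers also give a zero of $Q$ in each column. By Lemma A.3, a value $P_{kl}(i,j)$ then determines $Q^+(i,j)$ and $Q^-(i,j)$ in constant time.

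Compute all the numbers $J_\tau(i)$ simultaneously, from the most significant bit down. Suppose that the bits above position $b$ are known, and let $e_i$ be $J_\tau(i)$ with its remaining bits set to zero. Bit $b$ equals one exactly when
$$Q^+\bigl(i,\min(e_i+2^b-1,\,L')\bigr)\ge\tau.$$
Since $J_\tau$ is nondecreasing, so is $e_i$. The query points therefore form a chain, and Lemma A.2, with $r-2$ free coordinates, evaluates $P_{kl}$ at all of them in $O(d\log^{r-2}\bar W)$ operations. The same applies to $Q^-$.

There are $O(\log\bar W)$ bits and $K$ thresholds, so the total is $O(d\log^r\bar W)$ operations. ∎
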